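\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\tilde{O}}
\begin{document}
\begin{frontmatter}
\title{A sharp computational threshold for the number of views in multi-view stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In the multi-view stochastic block model, $n$ nodes belong to $K$ communities, and each of $L$ sparse graphs reflects only an unknown random split of the communities into two groups. It is known that $O(\log K)$ views suffice for efficient recovery when every view is above its Kesten--Stigum threshold. How many views are needed below that threshold was left open by Cohen-Addad, d'Orsi, Lattanzi and Nasser. We answer this question for large $K$, with the exact constant. If the views have signal-to-noise ratios $\lambda_l<1$, the transition occurs at $\sum_l\lambda_l/(1-\lambda_l)=K/e$. Above this value, a polynomial-time method that does not know the splits labels all but a $1/K$ fraction of the nodes correctly. Below it, no polynomial of degree up to $\sqrt{n/K^5}$ is asymptotically better than a constant at predicting whether two nodes share a community, even if the splits are known. Exhaustive search still succeeds with $O(\log K)$ views, so the statistical and the low-degree requirements on the number of views are exponentially far apart.
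\end{abstract}
\end{frontmatter}

\section{Introduction}
A population is often observed through several networks at once. The users of an online platform are linked by friendships, by shared comments and by reposts, and genes are linked differently in different tissues. Each of these layers, or views, may reflect only one coarse distinction among the nodes. The fine community structure then appears only when the views are combined, and a basic question is how many views this takes.

Community detection from several layers has been studied extensively. \citet{han2015consistent} and \citet{lei2023bias} proved consistency of spectral methods that aggregate the layers, and \citet{lei2024computational} found a statistical--computational gap for two communities. \citet{yang2024fundamental}, \citet{gong2026fundamental} and \citet{li2026algorithmic} studied generalized Kesten--Stigum (KS) thresholds for layers with correlated labelings. For general models with known parameters, \citet{liu2021statistical} gave algorithms when the uninformative fixed point of belief propagation is unstable. \citet{kunisky2024low} gave lower bounds for testing when the degrees carry no information.

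\citet{cohen2024multi} introduced a model in which every view is partial: it is a two-block stochastic block model whose blocks are unknown random unions of the $K$ communities. They showed that the union of the graphs reaches its KS threshold only with order $K^2$ views. They also showed that $O(\log K)$ views suffice if every view is above its own KS threshold, by clustering the views separately. Below that threshold, a balanced two-block view cannot be clustered on its own \citep{mossel2015reconstruction}. In their Section 6 they asked for the phase transition of the model, that is, the trade-off between the strength of the views, possibly below the KS threshold, and the number of views. The general results above do not answer this, because the splits are unknown and the degrees are slightly informative. To our knowledge, no efficient method was known to work with $o(K^2)$ subcritical views. Our contributions are as follows.
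\begin{itemize}
\item We give a polynomial-time method that recovers almost all labels when $\sum_l\lambda_l/(1-\lambda_l)\geq(1/e+\delta)K$, where $\lambda_l<1$ is the signal-to-noise ratio of view $l$.
\item We prove that the constant $1/e$ is sharp against low-degree polynomials. They fail when $\sum_l\lambda_l/(1-\lambda_l)\leq(1/e-\delta)K$, even at a degree polynomial in $n$.
\item We show that $O(\log K)$ subcritical views suffice without computational constraints.
\end{itemize}

The constant $1/e$ comes from a recursion of the form $\sigma\mapsto\rho e^{\sigma}$. This recursion is known from the problem of finding a single hidden community \citep{deshpande2015finding,montanari2015finding,hajek2018recovering}, and the last of these papers also uses $\log^*$ many iterations. \citet{kanade2016global} showed that a little side information allows local algorithms to cross the KS threshold when there are many communities. Here the degrees supply that information. Our lower bound is in the framework of \citet{schramm2022computational}. It follows the strategy of \citet{sohn2025sharp}, who obtained sharp thresholds for single-graph models by expanding in the noise variables and constructing a dual certificate. The certificate that we construct, one node at a time, is new.

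Section \ref{sec:model} defines the model, Section \ref{sec:method} describes the method, and Section \ref{sec:main} states the results. Section \ref{sec:conclusion} concludes. All proofs are in \ref{sec:proofs}.

\emph{Notation.} We write $[m]=\{1,\ldots,m\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, $M^+$ is the pseudoinverse, and $\log^*$ is the iterated logarithm. For a nonnegative vector $s$, $|s|$ is the sum of its entries. Asymptotic statements refer to $K\to\infty$ and are uniform in the other parameters. Constants, including $C$, depend only on the constants $c$ and $\delta$ of Section \ref{sec:main}, and $\tO$ hides a fixed power of $\log K$. An event is \emph{overwhelming} if its probability is $1-K^{-\omega(1)}$.

\section{Multi-view stochastic block model}\label{sec:model}
\begin{defin}[\citealp{cohen2024multi}]
Draw labels $z_1,\ldots,z_n\in[K]$ and maps $f_1,\ldots,f_L:[K]\to\{\pm1\}$ independently and uniformly. Given these, the symmetric adjacency matrices $A_1,\ldots,A_L$ have zero diagonal and independent entries
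\[
A_l(i,j)\sim\mathrm{Bernoulli}\Big(\frac{d_l}{n}\big(1+\theta_lf_l(z_i)f_l(z_j)\big)\Big),\qquad i<j,\ l\in[L].
\]
\end{defin}
Our $\theta_l$ is $\varepsilon_l/2$ in the original notation. The parameters $K,d_l,\theta_l$ are known, while $z$ and the maps are not. Let $F$ be the $K\times L$ matrix with columns $f_l$, let $F_a$ be its $a$-th row, and put
\[
\bar f_l=\frac1K\sum_af_l(a),\qquad \lambda_l=d_l\theta_l^2,\qquad \rho=\frac1K\sum_{l\in[L]}\frac{\lambda_l}{1-\lambda_l}.
\]
The KS threshold of a single view is $\lambda_l=1$. The \emph{agreement} of an estimate $\hat z$ is the fraction of nodes that it labels correctly, maximized over permutations of $[K]$. The goal set by \citet{cohen2024multi} is agreement $1/K+\Omega(1)$, with a constant that does not decay with $K$.

\section{A method based on degree moments and belief propagation}\label{sec:method}
We begin with the oracle case in which $F$ is known. Belief propagation passes probability vectors on $[K]$ along the edges. It starts from uniform vectors and iterates
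\begin{equation}\label{BP}
\pi^{(r+1)}_{i\to j}(a)\ \propto\ \prod_l\Big[e^{-d_l\theta_l\bar f_lf_l(a)}\prod_{i'\neq j:\,A_l(i,i')=1}\big(1+\theta_lf_l(a)\langle f_l,\pi^{(r)}_{i'\to i}\rangle\big)\Big].
\end{equation}
The belief $\pi_i^{(r+1)}$ is defined in the same way without the restriction $i'\neq j$. The uniform vectors are not a fixed point, because a random map has imbalance $\bar f_l$ of order $K^{-1/2}$. This imbalance starts the iteration.

The same imbalance allows us to learn $F$. Let $\cL=\{l:\bar f_l\neq0\}$, and let $\tilde F$ have columns $\tilde f_l=\mathrm{sign}(\bar f_l)f_l$ for $l\in\cL$. Neither the model nor \eqref{BP} changes when $f_l$ is replaced by $\tilde f_l$. For $S\subseteq\cL$, define the integer $M_S=\sum_a\prod_{l\in S}\tilde f_l(a)$. The next lemma is a version of simultaneous diagonalization \citep{leurgans1993decomposition}.
\begin{lem}[Ideal moments]\label{lem:moments}
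Suppose that the vectors $\tilde F_a^{\otimes3}$, $a\in[K]$, are linearly independent. Then the rows of $\tilde F$ can be computed, up to their order, from $\{M_S:|S|\leq7\}$ in time polynomial in $K$ and $L$.
\end{lem}
To estimate these moments, let $\deg_l(i)$ be the degree of node $i$ in view $l$ and set
\[
X_l(i)=\frac{\deg_l(i)-d_l}{d_l\theta_l},\qquad Y_l=\frac1n\sum_i\Big(X_l(i)^2-\frac{\deg_l(i)}{(d_l\theta_l)^2}\Big).
\]
The mean of $X_l(i)$ is close to $|\bar f_l|\tilde f_l(z_i)$. Subtracting the degree removes the bias of the square, so $Y_l$ is close to $\bar f_l^2$. Since $K^2\bar f_l^2$ and $M_S$ are integers, rounding removes the estimation error. Algorithm \ref{alg} combines these steps.

\begin{algorithm}
\caption{MomentBP}\label{alg}
\begin{algorithmic}[1]
\Require $A_1,\ldots,A_L$, the parameters $K,d_l,\theta_l$, and a number of rounds $r$.
\Ensure Estimated labels $\hat z$.
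\State While $\rho>1$, discard the last view.
\State Round $K^2Y_l$ to the nearest nonnegative integer to obtain $|\bar f_l|$ and $\cL$. Discard the views outside $\cL$.
\State For $S\subseteq\cL$ with $|S|\leq7$, round $\frac Kn\sum_i\prod_{l\in S}\big(X_l(i)/|\bar f_l|\big)$ to obtain $M_S$.
\State Compute $\tilde F$ by Lemma \ref{lem:moments}. If this fails, output any labeling.
\State Run $r$ rounds of \eqref{BP} with $\tilde F$ and output $\hat z_i=\arg\max_a\pi_i^{(r)}(a)$.
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
We consider sparse views below the KS threshold. Their parameters may differ from view to view.
\begin{assum}\label{A1}
For a constant $c>0$ and all $l\in[L]$: $c\leq\lambda_l\leq1-c$, $|\theta_l|\leq1-c$ and $d_l\leq1/c$.
\end{assum}
The upper and the lower bound are governed by the same functions. For $s\in[0,\infty)^L$, put $R_{ab}=\sum_ls_lf_l(a)f_l(b)$ and
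\[
\Psi_l(s)=\frac1{K^2}\sum_{a,b}f_l(a)f_l(b)e^{R_{ab}},\qquad \Psi_0(s)=\frac1{K^2}\sum_{a,b}e^{R_{ab}}-1.
\]
\begin{lem}\label{lem:psi}
Let $L\leq K/c$. Suppose that each $s_l$ is a deterministic function of $\bar f_l$ with values in $[0,K^{-1}\log^4K]$, and that $\sigma:=\E|s|\leq3\log\log K$. With overwhelming probability, $|s|=\sigma+\tO(K^{-1/2})$, $\Psi_0(s)=\tO(K^{-1/2})$ and
\[
\Psi_l(s)=\bar f_l^2+s_l+\frac{e^{\sigma}-1}{K}+\tO(K^{-3/2})\qquad\text{for all }l\in[L].
\]
\end{lem}
Informally, $s_l$ measures the information that a node receives through view $l$, and one round of \eqref{BP} replaces it by $\lambda_l\Psi_l(s)$. Since $\E\bar f_l^2=1/K$, a fixed point must satisfy $\sigma=\rho e^\sigma$. This equation has a solution exactly when $\rho\leq1/e$. The next two theorems prove that the transition is located there.

\begin{thm}[Recovery above the threshold]\label{thm:upper}
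Let Assumption \ref{A1} hold and let $\rho\geq1/e+\delta$ for a constant $\delta>0$. There are constants $C_0$ and $C$ such that, if $n\geq K^{C\log^*K}$, then MomentBP with $r=\lceil C_0\log^*K\rceil$ has agreement at least $1-1/K$ with probability $1-O(K^{-2})$. Its running time is polynomial in $n$, $K$ and $L$.
\end{thm}

\begin{thm}[Low-degree lower bound below the threshold]\label{thm:lower}
Let Assumption \ref{A1} hold, let $\rho\leq1/e-\delta$ for a constant $\delta>0$, and let $D$ be an integer with $1\leq D\leq\sqrt{n/K^5}$. With overwhelming probability over $F$, every polynomial $g$ of degree at most $D$ in the entries of $A_1,\ldots,A_L$ satisfies
\[
\big|\E[\,g\,\one\{z_1=z_2\}\mid F]\big|\leq\frac7K\,\E[g^2\mid F]^{1/2}.
\]
Consequently, $\E[(g-\one\{z_1=z_2\})^2\mid F]\geq1/K-49/K^2$.
\end{thm}
The coefficients of $g$ may depend on $F$. The constant predictor $1/K$ has mean squared error $1/K-1/K^2$, so these polynomials improve on it by a factor of only $1-O(1/K)$. Theorem \ref{thm:lower} is unconditional as a statement about polynomials. As usual, it is evidence of hardness for general efficient algorithms and not a proof of it. The next theorem shows that the obstacle is not a lack of information.

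\begin{thm}[Recovery by exhaustive search]\label{thm:stat}
Let Assumption \ref{A1} hold, fix $\varepsilon\in(0,1)$, and let $n\geq K^3$. If $L\geq C\varepsilon^{-2}\log K$, then an estimator that does not know $F$ has agreement at least $1-\varepsilon$ with probability $1-o(1)$.
\end{thm}
At least $\Omega(\log K)$ views are always needed \citep{cohen2024multi}. For identical views with a fixed $\lambda\neq1$, the trade-off is therefore as follows.
\begin{itemize}
\item If $\lambda>1$, then $\Theta(\log K)$ views are necessary and suffice in polynomial time \citep{cohen2024multi}.
\item If $\lambda<1$, then $\Theta(\log K)$ views are necessary and sufficient statistically. MomentBP succeeds above, and low-degree polynomials fail below,
\[
L=(1+o(1))\,\frac{1-\lambda}{e\lambda}\,K .
\]
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We have located the computational transition of the multi-view stochastic block model with subcritical views. View $l$ contributes $\lambda_l/(1-\lambda_l)$, the contributions add, and the required total is $K/e$. The same threshold holds whether or not the splits are known.

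Three questions remain. Our results do not cover views with $\lambda_l\to1$, where the number of views must pass from linear to logarithmic in $K$. Theorem \ref{thm:upper} needs $n\geq K^{C\log^*K}$, whereas Theorem \ref{thm:lower} already applies when $n$ is polynomial in $K$. Finally, it is natural to seek the corresponding formula for views with more than two blocks.

\appendix
\section{Proofs}\label{sec:proofs}
Put $y_l=\min\{\bar f_l^2,K^{-1}\log^2K\}$. By Hoeffding's inequality, $(1-o(1))/K\leq\E y_l\leq1/K$. If $L\leq K/c$, then $y_l=\bar f_l^2$ for all $l$ with overwhelming probability.

\subsection{Proof of Lemma \ref{lem:moments}}
\begin{proof}
Let $\Phi$ have columns $\tilde F_a^{\otimes3}$, and put $G_0=\Phi\Phi^\top$ and $G_l=\Phi\,\mathrm{diag}(\tilde f_l)\Phi^\top$. Each entry of these matrices equals $M_S$, where $S$ consists of the at most seven views that occur an odd number of times in it. We have $G_0G_0^+=\Phi\Phi^+$, $G_lG_0^+=\Phi\,\mathrm{diag}(\tilde f_l)\Phi^+$ and $\Phi^+\Phi=I$. Hence, for every nonempty $T\subseteq\cL$ and all signs $\epsilon_l$,
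\[
\mathrm{tr}\prod_{l\in T}\tfrac12(G_0+\epsilon_lG_l)G_0^+=\#\{a:\tilde f_l(a)=\epsilon_l\text{ for all }l\in T\}.
\]
Add the views to $T$ one at a time, keeping the at most $K$ sign patterns with a nonzero count. This uses polynomially many exact operations on rational matrices of polynomial size.
\end{proof}

\subsection{Proof of Lemma \ref{lem:psi}}
\begin{proof}
For $a\neq b$, symmetry gives $\E[f_l(a)f_l(b)\mid\bar f_l]=(K\bar f_l^2-1)/(K-1)$, so $\E R_{ab}=\tO(1/K)$. Both $|s|$ and $R_{ab}$ are sums of $O(K)$ independent terms bounded by $K^{-1}\log^4K$. By Hoeffding's inequality, with overwhelming probability $|s|=\sigma+\tO(K^{-1/2})$ and $R_{ab}=\tO(K^{-1/2})$ for all $a\neq b$. Since $e^{R_{aa}}=e^{|s|}=\tO(1)$, the bound on $\Psi_0$ follows.

Fix $l$ and let $W_{ab}=\exp(R_{ab}-s_lf_l(a)f_l(b))$. Then
\[
K^2\Psi_l(s)=\cosh(s_l)\,f_l^\top Wf_l+\sinh(s_l)\,\one^\top W\one,\qquad W=\one\one^\top+(e^{|s|-s_l}-1)I+H.
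\]
The matrix $H$ has zero diagonal and is independent of $f_l$. On the event above its entries are $\tO(K^{-1/2})$. The Hanson--Wright inequality \citep{rudelson2013hanson} gives $\PP(|f_l^\top Hf_l|>x\|H\|_F\mid H)\leq2e^{-x/C}$ for $x\geq1$. Taking $x=\log^2K$, we get $f_l^\top Hf_l=\tO(K^{1/2})$ for all $l$ with overwhelming probability. Therefore
\[
K^{-2}f_l^\top Wf_l=\bar f_l^2+(e^\sigma-1)/K+\tO(K^{-3/2}),\qquad K^{-2}\one^\top W\one=1+\tO(K^{-1/2}).
\]
The claim follows because $s_l=\tO(1/K)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
We may assume that $\delta\leq1/10$. After line 1 of the algorithm, $1/e+\delta\leq\rho\leq1$, so $cK/e\leq L\leq K/c$. With overwhelming probability,
\begin{equation}\label{typical}
y_l=\bar f_l^2\ \ (l\in[L]),\qquad \|F\|^2\leq CK,\qquad L-|\cL|\leq\sqrt K\log K,\qquad |\langle\tilde F_a,\tilde F_b\rangle|\leq2\sqrt K\log K\ \ (a\neq b).
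\end{equation}
The second bound is the standard estimate for random sign matrices \citep[Theorem 4.4.5]{vershynin2018high}. The last two follow from $\PP(\bar f_l=0)=O(K^{-1/2})$ and Hoeffding's inequality, applied to $|\cL|$ and to $\langle F_a,F_b\rangle$. We work on this event.

\medskip\noindent\emph{Step 1: the maps are recovered exactly.}
The Gram matrix of the vectors $\tilde F_a^{\otimes3}$ has diagonal entries $|\cL|^3=\Omega(K^3)$ and off-diagonal absolute row sums $\tO(K^{5/2})$. It is invertible, so Lemma \ref{lem:moments} applies.

Condition on $F$ and $z$, and let $\hat f_l=n^{-1}\sum_jf_l(z_j)$. Then $X_l(i)$ has mean $\hat f_lf_l(z_i)+O(1/n)$. The variance of $\deg_l(i)$ differs from its mean by $O(1/n)$, so $Y_l$ has mean $\hat f_l^2+O(1/n)$. Consider $Y_l$ or the average $n^{-1}\sum_i\prod_{l\in S}X_l(i)$ with $|S|\leq7$. Its summands have bounded moments of every fixed order. The summands for $i\neq j$ become independent when the edges between $i$ and $j$ in the relevant views are deleted, and such an edge is present with probability $O(1/n)$. Hence the average has conditional variance $O(1/n)$. The views are conditionally independent, and averages of bounded functions of the $z_i$ also have variance $O(1/n)$. Thus, given $F$, the two averages estimate $\bar f_l^2$ and $K^{-1}M_S\prod_{l\in S}|\bar f_l|$ with mean squared error $O(1/n)$.

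Since $|\bar f_l|\geq1/K$ on $\cL$, all roundings are correct if every error is below $K^{-8}/2$. By Chebyshev's inequality and a union bound over $O(K^7)$ averages, this fails with probability $O(K^{23}/n)=O(K^{-2})$. It remains to analyze \eqref{BP} with the true maps and the views in $\cL$.

\medskip\noindent\emph{Step 2: reduction to a tree.}
Consider the branching process in which a node with label $a$ has a $\mathrm{Poisson}\big(d_l(1+\theta_lf_l(a)f_l(b))/K\big)$ number of children with label $b$ through view $l\in\cL$, independently over $(l,b)$. The root label is uniform. Let $\mathcal T_r$ be the first $r$ generations, with the views shown and the labels hidden. By Bayes' rule and induction on $r$, \eqref{BP} computes the posterior of the root label given $\mathcal T_r$.

We use the usual coupling \citep{mossel2015reconstruction}. With probability $1-O(n^{-1/3})$, all community sizes are within $n^{2/3}$ of $n/K$. Explore the neighborhood of a node breadth first, as long as at most $n^{1/6}$ nodes have been seen. At each node, the numbers of new neighbors of the types $(l,b)$ are independent binomial variables. Their joint law is within $O(K^2n^{-1/3})$ of the Poisson law in total variation. The same bound covers the probability of a further edge to a seen node, or of two edges to one new node. The expected size of $\mathcal T_r$ is at most $(CK)^r$. So the coupling fails with probability $O(((CK)^r+K^2)n^{-1/6})$, which is $O(K^{-3})$ when the constant in the condition on $n$ is large enough. By Markov's inequality, it now suffices to prove that the posterior mode on $\mathcal T_r$ is wrong with probability $O(K^{-3})$.

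\medskip\noindent\emph{Step 3: one generation.}
An \emph{$(s,\kappa)$-experiment} on a label $a$ is a Poisson process with intensity $(1+u(x)f_{l(x)}(a))\,\nu(dx)$. Here $\nu$ is a finite measure, each point $x$ has a view $l(x)$ and a weight $u(x)\in[-\kappa,\kappa]$, and $\int_{l(x)=l}u^2\,d\nu=s_l$. We say that $\mathcal T_r$ \emph{yields} the experiment if a randomized function of $\mathcal T_r$ has this law when the root label is $a$, for every $a$. Independent thinning decreases the entries of $s$ to any desired values.

\begin{lem}\label{lem:step}
Suppose that \eqref{typical} holds and that $\mathcal T_r$ yields an $(s,\kappa)$-experiment, where $K^{-1/2}\leq\kappa\leq K^{-2/5}$ and $s$ satisfies the hypotheses and conclusions of Lemma \ref{lem:psi}. Then, for an absolute constant $C_1$, $\mathcal T_{r+1}$ yields an $(s^+,\kappa\log^{C_1}K)$-experiment with
\[
s_l^+\geq(1-o(1))\lambda_l\Psi_l(s)-o(1/K)\qquad\text{for all }l\in\cL .
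\]
\end{lem}
\begin{proof}
Let $\E_0$ refer to the Poisson process with intensity $\nu$. The likelihood ratio of label $a$ with respect to this process is
\[
\Lambda_a=\exp\Big(-\int u(x)f_{l(x)}(a)\,\nu(dx)\Big)\prod_x\big(1+u(x)f_{l(x)}(a)\big).
\]
The formula $\E_0\prod_x(1+h(x))=\exp\int h\,d\nu$ gives $\E_0\Lambda_a\Lambda_b=e^{R_{ab}}$ and $\E_0\Lambda_a^4\leq e^{11|s|}=\tO(1)$. Put
\[
N_l=\frac1K\sum_af_l(a)\Lambda_a,\qquad Z=\frac1K\sum_a\Lambda_a,\qquad V=\frac1K\sum_a\Lambda_a^2 .
\]
Then $\E_0N_l^2=\Psi_l(s)=\tO(1/K)$, $\E_0(Z-1)^2=\Psi_0(s)$ and $\E_0V^2=\tO(1)$.

We first bound $\E_0N_l^4$. Adding a point $x$ changes $N_l$ by $\nabla_xN_l=u(x)K^{-1}\sum_af_{l(x)}(a)f_l(a)\Lambda_a$. Hence $(\nabla_xN_l)^2\leq\kappa^2V$ and
\[
\Gamma:=\int(\nabla_xN_l)^2\,\nu(dx)\leq\|s\|_\infty\|F\|^2\,V/K=\tO(1/K)\,V .
\]
The Poincar\'e inequality for Poisson processes states that $\mathrm{Var}_0(G)\leq\E_0\int(\nabla_xG)^2\nu(dx)$ for square-integrable $G$ \citep[Theorem 18.7]{last2017lectures}. For $G=N_l^2$ it gives
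\[
\E_0N_l^4\leq\Psi_l(s)^2+8\,\E_0[N_l^2\Gamma]+2\kappa^2\,\E_0[V\Gamma].
\]
Using $8N_l^2\Gamma\leq N_l^4/2+32\Gamma^2$ and $\kappa^2\geq1/K$, we obtain $\E_0N_l^4\leq K^{-1}\kappa^2\log^{C_1}K$ for an absolute constant $C_1\geq1$.

Let $\bar P$ be the law of the experiment under a uniform label. Its density is $Z$, and the posterior mean of $f_l$ is $\mu_l=N_l/Z$. Set $\kappa^+=\kappa\log^{C_1}K$. On the event that $|Z-1|\leq1/\log K$ and $|N_l|\leq\kappa^+/2$, we have $|\mu_l|\leq\kappa^+$. By the Cauchy--Schwarz and Chebyshev inequalities,
\begin{align*}
\int_{|\mu_l|\leq\kappa^+}\mu_l^2\,d\bar P&\geq\frac{1}{1+1/\log K}\Big(\Psi_l(s)-\log K\,\big(\Psi_0(s)\,\E_0N_l^4\big)^{1/2}-\frac{4\,\E_0N_l^4}{(\kappa^+)^2}\Big)\\
&\geq(1-o(1))\Psi_l(s)-o(1/K).
\end{align*}
In $\mathcal T_{r+1}$, run the experiment independently on the subtree of each child of the root. Record the view $l$ of the child and the outcome $O$. When the root label is $a$, these pairs form a Poisson process with intensity $d_l(1+\theta_l\mu_l(O)f_l(a))\,\bar P(dO)$. Keep the points with $|\mu_l(O)|\leq\kappa^+$ and set $u=\theta_l\mu_l(O)$. Then $s_l^+$ is $\lambda_l$ times the integral above.
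\end{proof}

\noindent\emph{Step 4: the information grows.}
Choose a constant $\eta>0$ such that $\lambda_l'=(1-\eta)\lambda_l$ satisfies $\rho':=K^{-1}\sum_l\lambda_l'/(1-\lambda_l')\geq1/e+\delta/2$. Starting from $s^{(0)}=0$, define
\[
\sigma_r=\E|s^{(r)}|,\qquad s_l^{(r+1)}=\one\{\bar f_l\neq0\}\,\lambda_l'\Big(y_l+s_l^{(r)}+\frac{e^{\sigma_r}-1}K\Big),
\]
where the expectation is over unconditioned $F$. Each $s_l^{(r)}$ is a deterministic function of $\bar f_l$. By induction it is nondecreasing in $r$. Taking expectations gives
\[
\E s_l^{(r+1)}=\lambda_l'\big(\E s_l^{(r)}+(1-o(1))e^{\sigma_r}/K\big).
\]
Thus $\sigma_1$ is bounded below by a positive constant. For a sufficiently large constant $m$, summing the geometric series gives
\[
\sigma_{r+m}\geq(1-o(1))\big(1-(1-c)^m\big)\rho'e^{\sigma_r}\geq(1+\delta)e^{\sigma_r-1}.
\]
We have $e^{x-1}\geq x$ for all $x$, and $e^{x-1}\geq2^x$ for $x\geq4$. So the first index $r_*$ with $\sigma_{r_*}\geq3\log\log K$ is $O(\log^*K)$. For $1\leq r\leq r_*$,
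\[
s_l^{(r)}\leq c^{-1}(y_l+e^{\sigma_{r-1}}/K)\leq K^{-1}\log^4K .
\]
Multiply $s^{(r_*)}$ by a deterministic factor at most one so that $\sigma_{r_*}=3\log\log K$. Lemma \ref{lem:psi} now applies to $s^{(1)},\ldots,s^{(r_*)}$, and we restrict to the overwhelming event that its conclusions hold for all of them.

Let $\kappa_r=K^{-1/2}(\log K)^{C_1r}$, which is at most $K^{-2/5}$ for $r\leq r_*+1$. We claim that $\mathcal T_r$ yields an $(s^{(r)},\kappa_r)$-experiment for $1\leq r\leq r_*$. For $r=1$, use the children of the root with $u=\theta_l\bar f_l$, and thin. The inductive step follows from Lemmas \ref{lem:psi} and \ref{lem:step} and thinning. The factor $1-\eta$ absorbs the error terms, because $e^{\sigma_r}-1\geq\sigma_1$ is bounded below.

Since $e^{\sigma_{r_*}}=\log^3K$, one more application shows that $\mathcal T_{r_*+1}$ yields an experiment with $s_l=K^{-1}\log^2K$ for all $l\in\cL$. In this experiment, the Hellinger affinity between labels $a\neq b$ is
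\[
\exp\Big(-\frac12\int_{f_{l(x)}(a)\neq f_{l(x)}(b)}\big(\sqrt{1+u}-\sqrt{1-u}\big)^2d\nu\Big)\leq\exp\Big(-\frac12\sum_{l\in\cL:\,f_l(a)\neq f_l(b)}s_l\Big)=e^{-\Omega(\log^2K)},
\]
where the last step uses \eqref{typical}. By data processing, the same bound holds for the affinity between the laws of $\mathcal T_r$, for every $r\geq r_*+1$. The affinity bounds the probability, under label $a$, that $b$ has at least the likelihood of $a$. Hence the posterior mode is wrong or tied with probability at most $Ke^{-\Omega(\log^2K)}=O(K^{-3})$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Here $L\leq K/c$. Choose a constant $\eta\in(0,1/10]$ such that $\lambda_l'=(1+2\eta)\lambda_l$ satisfies $\lambda_l'\leq1-c/2$ and $K^{-1}\sum_l\lambda_l'/(1-\lambda_l')\leq1/e-\delta/2$. Define
\[
s_l=\frac{\lambda_l'}{1-\lambda_l'}\Big(y_l+\frac{e-1}K\Big),\qquad\text{so that}\qquad\frac{s_l}{\lambda_l'}=y_l+s_l+\frac{e-1}K\geq\frac1K .
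\]
Then $\E|s|\leq1-\delta$. Apply Lemma \ref{lem:psi} to $s$ and to $3s$. With overwhelming probability, for all $l$,
\begin{equation}\label{super}
y_l=\bar f_l^2,\quad |s|\leq1,\quad\Psi_l(s)\leq(1+o(1))\frac{s_l}{\lambda_l'},\quad\Psi_l(3s)=\tO(K^{-1}),\quad\Psi_0(3s)=\tO(K^{-1/2}).
\end{equation}
Fix such an $F$. All expectations below are conditional on it. We show that, for each label $a_0$,
\begin{equation}\label{goal}
\E[\,g\,\one\{z_1=z_2=a_0\}]^2\leq18e\,K^{-4}\,\E g^2 .
\end{equation}
Since $18e<49$, taking square roots and summing over $a_0$ gives the first claim. The second follows by expanding the square.

An \emph{edge} will mean a pair $t=(\{i,j\},l)$, whether or not it is present. Write $l(t)=l$, $A_t=A_l(i,j)$ and $p_t(z)=\E[A_t\mid z]$, and let $\cE_v$ be the set of edges at node $v$. We may assume that $g$ is multilinear. For a set $\beta$ of edges, let $\partial_\beta$ be the corresponding mixed derivative and let $v_\beta(z)=\prod_{t\in\beta}p_t(1-p_t)$. Taylor's formula at $p(z)$ is an orthogonal expansion given $z$, so
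\begin{equation}\label{parseval}
\E[g\mid z]=g(p(z)),\qquad\E g^2=\sum_{|\beta|\leq D}\E\big[v_\beta(z)\,(\partial_\beta g(p(z)))^2\big].
\end{equation}

\medskip\noindent\emph{Step 1: an identity at one node.}
An \emph{exponential sum} is a finite sum $X(\xi)=\sum_\iota\alpha_\iota e^{\langle h_\iota,\xi\rangle}$ in the variable $\xi\in\mathbb R^L$. For a set $\gamma$ of edges, put $X[\gamma]=\sum_\iota\alpha_\iota\prod_{t\in\gamma}h_\iota(l(t))$. This is a partial derivative of $X$ at zero. Given functions $\phi,\tau:[K]\to\mathbb R$, define
\[
N=\frac1K\sum_a\phi(a)e^{\langle F_a,\xi\rangle},\qquad Z=\frac1K\sum_a\tau(a)e^{\langle F_a,\xi\rangle},\qquad \Xi_b=N(1-Z)e^{-\langle F_b,\xi\rangle},\qquad U_b=\tau(b)N+\Xi_b .
\]
These satisfy
\begin{equation}\label{bezout}
\frac1K\sum_be^{\langle F_b,\xi\rangle}U_b=NZ+N(1-Z)=N .
\end{equation}
Fix a node $v$ and all labels other than $z_v$. Replace $\xi_l$ by the operator $\frac{d_l\theta_l}n\sum_{j\neq v}f_l(z_j)\,\partial_{(\{v,j\},l)}$ on multilinear polynomials $Q$. These operators commute, and $\partial_t^2=0$. Hence
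\[
X(\xi)Q=\sum_{\gamma\subseteq\cE_v}X[\gamma]\,\chi_\gamma\,\partial_\gamma Q,\qquad\text{where}\qquad\chi_\gamma=\prod_{(\{v,j\},l)\in\gamma}\frac{d_l\theta_l}nf_l(z_j).
\]
Let $p^0$ be $p(z)$ with each coordinate $t\in\cE_v$ replaced by $d_{l(t)}/n$. By Taylor's formula, $(e^{\langle F_b,\xi\rangle}Q)(p^0)$ is the value of $Q(p(z))$ when $z_v=b$. Apply both sides of \eqref{bezout} to $Q$ and evaluate at $p^0$. This gives
\begin{equation}\label{node}
\E_{z_v}\big[\phi(z_v)Q(p(z))\big]=\sum_{\gamma\subseteq\cE_v}\chi_\gamma\,\E_{z_v}\big[U_{z_v}[\gamma]\,\partial_\gamma Q(p(z))\big].
\end{equation}

\medskip\noindent\emph{Step 2: exploration.}
We apply \eqref{node} repeatedly. Each node is \emph{unseen}, \emph{pending} or \emph{processed}. At the start, the roots $1$ and $2$ are pending, all other nodes are unseen, and $\beta=\emptyset$. A step takes the pending node $v$ of smallest index, chooses a set $\gamma_v\subseteq\cE_v\setminus\beta$, and adds it to $\beta$. An edge of $\gamma_v$ is \emph{forward} if its other endpoint is unseen, and \emph{back} otherwise. Then $v$ becomes processed, and the unseen endpoints become pending with parent $v$. The \emph{parent edge} of such a node is its forward edge of smallest view. A \emph{history} is a sequence of steps with $|\beta|\leq D$. It is \emph{complete} if no node is pending. A history sees at most $D+2$ nodes.

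For a pending node $u$, let $\phi_u$ be the product of the functions $f_{l(t)}$ over $t\in\beta\cap\cE_u$, multiplied by the indicator of $a_0$ if $u$ is a root. To each history we attach a term
\[
\E\Big[w(z)\prod_{u\text{ pending}}\phi_u(z_u)\;\partial_\beta g(p(z))\Big],
\]
where $w$ depends only on the labels of processed nodes. For the empty history $w=1$, and the term is $\E[g\,\one\{z_1=z_2=a_0\}]$.

To process $v$, apply \eqref{node} with $Q=\partial_\beta g$, $\phi=\phi_v$ and $\tau=\tau_v$. We take $\tau_v=1$ for a root. If $v$ has parent edge $(\{u,v\},l)$, we take
\[
\tau_v(b)=1+\theta_lf_l(z_u)f_l(b).
\]
Write $U^v$ for the resulting $U$. Each factor $f_l(z_j)$ of $\chi_\gamma$ goes into $\phi_j$ if $j$ is not processed. All other factors, including $U^v_{z_v}[\gamma]$, go into $w$. The derivative vanishes if $\gamma$ meets $\beta$ or if $|\beta\cup\gamma|>D$. So the term of an incomplete history is the sum of the terms of its one-step extensions. Therefore
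\[
\E[g\,\one\{z_1=z_2=a_0\}]=\sum_{\mathsf h\text{ complete}}\E[w_{\mathsf h}\,\partial_\beta g(p(z))],\qquad |w_{\mathsf h}|=\prod_{v\text{ processed}}\big|U^v_{z_v}[\gamma_v]\big|\prod_{t\in\beta}\frac{d_{l(t)}|\theta_{l(t)}|}n .
\]

\medskip\noindent\emph{Step 3: Cauchy--Schwarz.}
A complete history is determined by its final set $\beta$, its back edges, and the endpoint at which each back edge was added. Indeed, the forward edges added at $v$ are then all the other edges of the final set that join $v$ to currently unseen nodes. So at most $\binom Dk2^k$ complete histories with $k$ back edges have a given $\beta$, and $\sum_k\binom Dk2^k(2D)^{-k}\leq e$. By Cauchy--Schwarz and \eqref{parseval}, the left side of \eqref{goal} is at most
\begin{equation}\label{CS}
e\,\E g^2\sum_{\mathsf h\text{ complete}}(2D)^{k(\mathsf h)}\,\E[w_{\mathsf h}^2/v_\beta],
\end{equation}
where $k(\mathsf h)$ is the number of back edges.

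An edge $t=(\{i,j\},l)\in\beta$ contributes to $w_{\mathsf h}^2/v_\beta$ the factor
\[
\frac{\lambda_l}{n\,(1+\theta_lf_l(z_i)f_l(z_j))\,(1-p_t)} .
\]
The product of the factors $(1-p_t)^{-1}$ is at most $2$. The quantity $1+\theta_lf_l(z_i)f_l(z_j)$ equals $\tau_v(z_v)$ for the parent edge of $v$, and is always at least $c$. Put
\[
\Theta_v(\gamma)=\max\ \frac1K\sum_b\frac{U^v_b[\gamma]^2}{\tau_v(b)},
\]
where the maximum is over the at most two functions $\tau_v$ that the parent's label can produce. Give a parent edge of view $l$ the \emph{price} $\lambda_l/n$, any other forward edge the price $1/(cn)$, and a back edge the price $2D/(cn)$. Integrating the labels in the reverse order of processing, we get
\begin{equation}\label{cost}
(2D)^{k(\mathsf h)}\,\E[w_{\mathsf h}^2/v_\beta]\leq2\prod_{v\text{ processed}}\Theta_v(\gamma_v)\prod_{t\in\beta}\mathrm{price}(t).
\end{equation}

\medskip\noindent\emph{Step 4: summing over histories.}
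Give each pending node a \emph{potential}. It is $3/K^2$ for a root, $s_l/\lambda_l$ for a non-root whose only edge in $\beta$ has view $l$, and $3$ otherwise. Define the value of any history by
\[
\mathrm{val}(\mathsf h)=\prod_{v\text{ processed}}\Theta_v(\gamma_v)\prod_{t\in\beta}\mathrm{price}(t)\prod_{u\text{ pending}}\mathrm{pot}(u).
\]
The empty history has value $9/K^4$. We show that the values of the one-step extensions of a history sum to at most its own value. Then the values of the complete histories sum to at most $9/K^4$, and \eqref{goal} follows from \eqref{CS} and \eqref{cost}.

Let $v$ be the node to be processed. For $\gamma\subseteq\cE_v$, let $S_j\subseteq[L]$ be the set of views of its edges to $j$. Put $\omega(\gamma)=\prod_{j\neq v}\omega_j(S_j)$, where $\omega_j(\emptyset)=1$ and, for nonempty $S$,
\[
\omega_j(S)=\begin{cases}s_l/n,&j\text{ unseen},\ S=\{l\},\\ 3(cn)^{-|S|},&j\text{ unseen},\ |S|\geq2,\\ (6KD/(cn))^{|S|},&j\text{ pending or processed}.\end{cases}
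\]
Since $s_l/\lambda_l\geq1/K$, back edges raise the potential of a pending node by a factor of at most $3K$. So choosing $\gamma_v=\gamma$ multiplies the value by at most $\Theta_v(\gamma)\omega(\gamma)/\mathrm{pot}(v)$. The following lemma completes the proof.

\begin{lem}\label{lem:sum}
Under \eqref{super} and for large $K$, $\sum_{\gamma\subseteq\cE_v}\Theta_v(\gamma)\,\omega(\gamma)\leq\mathrm{pot}(v)$.
\end{lem}
\begin{proof}
For an exponential sum $X$, define
\[
\|X\|_s^2=\sum_{\iota,\iota'}\alpha_\iota\alpha_{\iota'}\exp\Big(\sum_ls_lh_\iota(l)h_{\iota'}(l)\Big)=\sum_{\mathbf m\in\mathbb N^L}\big(\partial^{\mathbf m}X(0)\big)^2\frac{s^{\mathbf m}}{\mathbf m!}.
\]
We need two facts. The first is that, if $\|h_\iota\|_\infty\leq3$ for all $\iota$ and $\sum_\iota|\alpha_\iota|\leq3$, then
\begin{equation}\label{finite}
\sum_{\gamma\subseteq\cE_v}X[\gamma]^2\omega(\gamma)=\|X\|_s^2+O(K^{-3}).
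\end{equation}
To see this, expand the square. A pair of exponents $h,h'$ contributes $\prod_{j\neq v}\sum_S\omega_j(S)\prod_{l\in S}h(l)h'(l)$. Put $x=\sum_ls_lh(l)h'(l)$, so that $|x|\leq9$. The factor of an unseen node is $1+x/n+O(K^2/n^2)$. Each of the at most $D+1$ other factors is $1+O(K^2D/n)$. The product is $e^x+O(K^2D^2/n)=e^x+O(K^{-3})$, which proves \eqref{finite}.

The second fact is a case of holomorphic hypercontractivity \citep{janson1983hypercontractivity}:
\begin{equation}\label{product}
\|X_1X_2X_3\|_s\leq\|X_1\|_{3s}\|X_2\|_{3s}\|X_3\|_{3s}.
\end{equation}
For a direct proof, the Leibniz rule and Cauchy--Schwarz give
\[
\big(\partial^{\mathbf m}(X_1X_2X_3)(0)\big)^2\leq3^{|\mathbf m|}\sum_{\mathbf m_1+\mathbf m_2+\mathbf m_3=\mathbf m}\frac{\mathbf m!}{\mathbf m_1!\,\mathbf m_2!\,\mathbf m_3!}\prod_{i=1}^3\big(\partial^{\mathbf m_i}X_i(0)\big)^2 .
\]
Multiplying by $s^{\mathbf m}/\mathbf m!$ and summing over $\mathbf m$ gives \eqref{product}.

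For each possible $\tau_v$, the triangle inequality and \eqref{super} give
\[
\|1-Z\|_{3s}\leq\Psi_0(3s)^{1/2}+\max_l\Psi_l(3s)^{1/2}=\tO(K^{-1/4}).
\]
Also $\|e^{-\langle F_b,\xi\rangle}\|_{3s}^2\leq e^3$. By \eqref{product}, $\|\Xi_b\|_s^2\leq\tO(K^{-1/2})\|N\|_{3s}^2$. Next, $\tau_v\geq c$, the average of $\tau_v$ is $1+o(1)$, and
\[
U_b[\gamma]^2/\tau_v(b)\leq(1+\eta)\,\tau_v(b)\,N[\gamma]^2+c^{-1}(1+1/\eta)\,\Xi_b[\gamma]^2 .
\]
The function $N$ does not depend on $\tau_v$. In the second term, bound the maximum over $\tau_v$ by the sum. Since $|\phi_v|\leq1$ and $\tau_v\leq2$, \eqref{finite} applies to $N$ and to each $\Xi_b$. We obtain
\begin{equation}\label{onestep}
\sum_\gamma\Theta_v(\gamma)\omega(\gamma)\leq(1+\eta+o(1))\|N\|_s^2+\tO(K^{-1/2})\|N\|_{3s}^2+O(K^{-3}).
\end{equation}
There are three cases. Note that $(1+\eta)e<3$.
\begin{itemize}
\item If $v$ is a root, then $N=\pm K^{-1}e^{\langle F_{a_0},\xi\rangle}$. So $\|N\|_s^2\leq e/K^2$ and $\|N\|_{3s}^2\leq e^3/K^2$, and \eqref{onestep} is at most $3/K^2$.
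\item If $v$ is a non-root with a single edge, of view $l$, then $\phi_v=f_l$. So $\|N\|_s^2=\Psi_l(s)$ and $\|N\|_{3s}^2=\Psi_l(3s)$. By \eqref{super} and $s_l/\lambda_l'\geq1/K$, \eqref{onestep} is at most $(1+\eta+o(1))s_l/\lambda_l'\leq s_l/\lambda_l$.
\item Otherwise, the triangle inequality gives $\|N\|_s^2\leq e$ and $\|N\|_{3s}^2\leq e^3$, so \eqref{onestep} is at most $3$.\qedhere
\end{itemize}
\end{proof}
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}
\begin{proof}
Keep only $L=\lceil C\varepsilon^{-2}\log K\rceil$ views. Among the matrices $B\in\{\pm1\}^{n\times L}$ with at most $K$ distinct rows, choose one that maximizes
\[
\sum_l\theta_l\sum_{i<j}\big(A_l(i,j)-d_l/n\big)B(i,l)B(j,l).
\]
Group the nodes into classes by their rows of this matrix.

Let $B^*(i,l)=f_l(z_i)$ and $q_l=n^{-1}\sum_iB(i,l)B^*(i,l)$. Given $F$ and $z$, the objective has mean $\frac12\sum_l\lambda_l(nq_l^2-1)$ and variance at most $nL$. Its centered summands are independent and bounded by one. There are at most $2^{KL}K^n\leq K^{2n}$ candidates. By Bernstein's inequality, with probability $1-o(1)$ all of them are within $O(n\sqrt{L\log K})$ of their means. Comparing the maximizer with $B^*$ gives
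\[
\frac1L\sum_l(1-|q_l|)\leq\frac1L\sum_l(1-q_l^2)=O\big(\sqrt{\log K/L}\big)\leq\varepsilon/8
\]
when $C$ is large. Flip columns of $B$ so that all $q_l\geq0$, which does not change the classes. Call a node \emph{good} if its rows in $B$ and $B^*$ differ in fewer than $L/6$ places. At most $3\varepsilon n/8$ nodes are not good.

With probability $1-o(1)$, any two rows of $F$ differ in at least $L/3$ places, and all communities have size $(1+o(1))n/K$. Then the good nodes of one class lie in one community, and at most $\varepsilon K/2$ communities contain no good node. There are at most $K$ classes, so at most $\varepsilon K/2$ communities have good nodes in more than one class. A single permutation matches the good nodes of all other communities. The agreement is therefore at least $1-3\varepsilon/8-(1+o(1))\varepsilon/2\geq1-\varepsilon$.
\end{proof}

\end{document}
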